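# Distribution-Free Response Time Bounds for LL(d) with Preemptive Servers in the Large-Scale Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The LL(d) policy sends each job to the server with the least work among $d\ge 2$ sampled servers. With first-come-first-served (FCFS) servers, variable job sizes can make its mean response time arbitrarily large at any fixed load. We ask how bad the job size distribution can be when the servers preempt. We assume Poisson arrivals, i.i.d. job sizes with finite mean and load $\rho<1$, and we measure response times in units of the mean job size.

For shortest-remaining-processing-time (SRPT) servers, we prove that the mean response time in the large-scale limit is at most $\sum_{n\ge0}\rho^{dn}/(1+n(d-1))$ for every job size distribution. This series is the known value for exponential job sizes under FCFS. The bound is asymptotically sharp as $\rho\to1$. At any load, no other rule for choosing among the $d$ sampled servers improves the worst case by more than a factor $d/(d-1)$.

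For preemptive last-come-first-served servers, we determine the worst case in the large-scale limit exactly. It grows like $\pi/\sqrt{2(d-1)(1-\rho)}$. Finally, we show that for a fixed number $N\ge2$ of servers no distribution-free bound exists above an explicit load threshold, which tends to $1/d$ as $N$ grows.

## 1 Introduction

Sending a job to the best of $d$ randomly sampled servers is a cheap way to obtain short delays in a large cluster [11, 16]. When job sizes are known, it is natural to take the best server to be the one with the least unfinished work. This is the LL(d) policy. Bramson, Lu and Prabhakar [4] proved that its stationary workloads become independent as the number of servers grows, and Shneer and Stolyar [14] extended this to a wider class of policies.

Hellemans and Van Houdt [8] characterized the limiting workload distribution by an integral equation. For exponential job sizes with mean one and FCFS service, they found the mean response time

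$$
T_d(\rho)=\sum_{n=0}^{\infty}\frac{\rho^{dn}}{1+n(d-1)}. \tag{1}
$$

It grows only like $\frac1{d-1}\log\frac1{1-\rho}$ as $\rho\to1$; see [9] for this and related limits.

The workload distribution in [8] is valid for every non-idling service discipline, but the response times there concern FCFS. Under FCFS the guarantee (1) is fragile, since for sufficiently heavy tails the mean response time is infinite. This raises the question studied here: *can preemption give LL(d) a guarantee like (1) for all job size distributions at once?*

The obvious candidate is SRPT, which minimizes the number of jobs at a server for any sequence of arrivals [13, 15]. However, LL(d) balances total work, whereas SRPT benefits from having the short jobs spread out. Grosof, Scully and Harchol-Balter [7] observed in simulations with ten SRPT servers that least-work dispatching can be several times worse than random dispatching. They, and earlier Down and Wu [5], obtained heavy-traffic optimality for a fixed number of servers by changing the dispatcher so that it balances each size class. Mitzenmacher and Dell'Amico [12] studied LL(d) with SRPT by simulation and noted the difficulty of extending the analysis of [8] beyond FCFS. We know of no earlier bound for this combination that is uniform in the job size distribution at every load.

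Our contributions are the following.

1. In the large-scale limit, LL(d) with SRPT has mean response time at most $T_d(\rho)$ mean job sizes, for every $d\ge2$, every $\rho<1$ and every job size distribution with finite mean.
2. The worst case over job size distributions is asymptotic to this bound as $\rho\to1$. At every load, the bound is within a factor $d/(d-1)$ of the best guarantee attainable by any rule that sends each job to one of its $d$ sampled servers.
3. For preemptive last-come-first-served (LCFS) service, we compute the worst case in the large-scale limit at every load. It has order $(1-\rho)^{-1/2}$, so preemption alone does not give a logarithmic guarantee.
4. For job sizes with a finite second moment, the mean response time with $N$ SRPT servers converges to the limiting one. For fixed $N\ge2$, its supremum over job size distributions is finite below an explicit load and infinite above it.

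The main idea is to describe an SRPT queue by the times at which its jobs would finish if no further jobs arrived. The mean density of these times satisfies a closed integral inequality, and an explicit function of the workload distribution satisfies the reverse inequality.

Sections 2 and 3 introduce the model and its cavity process. Section 4 proves the SRPT bound and Section 5 examines its tightness. Section 6 treats LCFS, Section 7 treats finite systems, and Section 8 concludes.

## 2 Model description

There are $N$ servers of speed one, and jobs arrive as a Poisson process of rate $\lambda N$. Job sizes are independent copies of a random variable $X>0$ with cdf $G$ and finite mean. We do not assume that $G$ has a density. The load is $\rho=\lambda\mathbb E[X]\in(0,1)$. Each job samples $d\ge2$ servers uniformly with replacement and joins the one with the least workload. Ties are broken uniformly.

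All servers use the same non-idling discipline, whose decisions depend only on the server's current busy period. Preemption is free and loses no work. SRPT serves the job with the least remaining size, and LCFS serves the job that arrived last. The system has a unique stationary regime [2, 6].

If $Q$ is the stationary number of jobs at a server, Little's law shows that $\mathbb E[Q]/\rho$ is the mean response time divided by $\mathbb E[X]$. We denote it by $T_N(G)$, with the discipline as a superscript. Suprema over $G$ are taken with $d$ and $\rho$ fixed.

We write $\bar G=1-G$, and similarly for other cdfs. We also put

$$
\varepsilon=1-\rho,\qquad \Phi(x)=1-(1-x)^d .
$$

On $[0,1]$ the function $\Phi$ is increasing and concave, with $\Phi'\le d$. Finally, $X_e$ denotes a random variable with density $\bar G/\mathbb E[X]$, independent of everything else.

## 3 Cavity process

Given a cdf $F$, the *cavity queue* is a single server that is offered jobs at rate $\lambda d$. It accepts an offered job if its workload is the least when compared with $d-1$ independent samples from $F$, with ties broken uniformly. The cdf $F$ is an *equilibrium environment* if it is stationary for the workload of this queue.

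**Theorem 3.1** ([4, Theorem 2.2]; see also [8, Section 3]). *There is a unique equilibrium environment $F$. As $N\to\infty$, the stationary workloads of any fixed number of servers converge in total variation to independent random variables with cdf $F$.*

From now on $F$ is this cdf. The acceptance rate is bounded and tends to zero as the workload grows, so the cavity queue regenerates at its idle periods. It therefore has a stationary version under each discipline. We write $V$ for its workload and $Q$ for its number of jobs, and we call

$$
T(G)=\mathbb E[Q]/\rho
$$

the *limiting mean response time*. Theorem 7.2 relates it to $T_N(G)$.

Let $\mathbb P_a$ be the joint law of the state found by an accepted job and of that job's size $X$. By symmetry among the $d$ compared queues, jobs are accepted at mean rate $\lambda$, and the following holds.

> **(A)** Under $\mathbb P_a$, the state is distributed as the least loaded of $d$ independent copies of the stationary state, and $X$ is independent of it.

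In particular, $\mathbb P_a(V\le s)=\Phi(F(s))$. Equating the rates at which the workload crosses a level downwards and upwards (see [1]) shows that $F$ has on $(0,\infty)$ the density

$$
f(v)=\lambda\,\mathbb P_a(V\le v<V+X). \tag{2}
$$

Integrating over $(s,\infty)$ gives

$$
\bar F(s)=\rho\,\mathbb P_a(V+X_e>s). \tag{3}
$$

Thus $\bar F(0)=\rho$. Identities (2) and (3) also hold for a server of the finite system, with its own workload law and arrival law.

For the cavity queue, (A) turns (2) into

$$
f(v)=\lambda\bar G(v)\big(1-\bar F(v)^d\big)+\lambda\int_{(0,v]}\big(\bar F(v-x)^d-\bar F(v)^d\big)\,\mathrm dG(x). \tag{4}
$$

Integrating (2) over $(0,s]$ gives the integral equation of [8, Section 4]:

$$
F(s)=\varepsilon+\lambda\int_0^s\Phi(F(u))\,\bar G(s-u)\,\mathrm du . \tag{5}
$$

*Remark.* Under FCFS the mean waiting time is $\int_0^\infty\bar F(s)^d\,\mathrm ds$. By (3), it is at least $\rho^d\int_0^\infty\mathbb P(X_e>s)^d\,\mathrm ds$. This is infinite for Pareto job sizes with index in $(1,1+1/d]$.

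## 4 SRPT servers

### 4.1 Completion marks

Let $x_1\le\dots\le x_Q$ be the remaining sizes at a server. Define the *marks*

$$
S_0=0,\qquad S_i=x_1+\dots+x_i\quad(1\le i\le Q).
$$

Under SRPT, $S_i$ is the time until the $i$-th departure if no more jobs arrive, and $S_Q=V$. Partial sums of ordered remaining sizes also appear in Smith's proof of the optimality of SRPT [15]. We need their mean density.

**Lemma 4.1.** *Consider the stationary cavity queue, or one server of the stationary finite system, under SRPT. For $v>0$ let*

$$
m(v)=\lambda\,\mathbb P_a\big(S_i\in(v-X,v]\text{ for some }0\le i\le Q\big).
$$

*Then $\mathbb E\,\#\{i\ge1:S_i\in B\}=\int_B m(v)\,\mathrm dv$ for every Borel set $B\subset(0,\infty)$. In particular, $\mathbb E[Q]=\int_0^\infty m(v)\,\mathrm dv$.*

*Proof.* Fix $v>0$, and let $n_v$ be the number of marks greater than $v$. If $j\ge0$ is the largest index with $S_j\le v$, then $n_v=Q-j$.

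Suppose that a job of size $X$ arrives. The $i$ smallest jobs after the arrival either exclude it or include it. With the convention $S_{Q+1}=\infty$, the new marks are therefore

$$
S_i'=\min(S_i,\,S_{i-1}+X),\qquad 1\le i\le Q+1 .
$$

Hence $S'_i\le v$ for $i\le j$, and $S'_i>v$ for $i\ge j+2$. Moreover, $S'_{j+1}>v$ exactly when $S_j+X>v$. So $n_v$ increases by one if $(v-X,v]$ contained a mark, possibly $S_0$, and is otherwise unchanged. The rate of increases of $n_v$ is thus $m(v)$.

Between arrivals, all positive marks move down at speed one, and $n_v$ decreases by one whenever a mark passes $v$. In each busy period the increases and decreases of $n_v$ are equal in number. Hence marks pass $v$ downwards at rate $m(v)$.

Because the speed is one, the total time that marks spend in $B$ during a busy period is the integral over $v\in B$ of the number of downward passages through $v$. Taking time averages proves the lemma. ∎

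For $u\in[0,1]$ and $q\ge0$, define

$$
\Gamma(u,q)=u^d-\big((u-q)^+\big)^d .
$$

As a function of $q$, this is nondecreasing and Lipschitz with constant $d$. For a bounded measurable function $h\ge0$, define

$$
(\mathcal Kh)(v)=\lambda\bar G(v)+\lambda\int_{(0,v]}\Gamma\Big(\bar F(v-x),\int_{v-x}^v h(w)\,\mathrm dw\Big)\,\mathrm dG(x).
$$

**Lemma 4.2.** *For the cavity queue under SRPT, $m\le\mathcal Km$.*

*Proof.* Condition on $X=x$ in the definition of $m(v)$. The sizes $x>v$ contribute $\lambda\bar G(v)$.

For $x\le v$, let $B$ be the set of states with a mark in $(v-x,v]$. Such a mark is not $S_0$, so Lemma 4.1 gives

$$
\mathbb P(B)\le\int_{v-x}^v m(w)\,\mathrm dw .
$$

Every state in $B$ has workload greater than $v-x$. If the least loaded of $d$ independent copies lies in $B$, then all $d$ copies have workload greater than $v-x$, and at least one of them lies in $B$. By (A),

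$$
\mathbb P_a(B)\le \bar F(v-x)^d-\big(\bar F(v-x)-\mathbb P(B)\big)^d=\Gamma\big(\bar F(v-x),\mathbb P(B)\big).
$$

The claim follows from the monotonicity of $\Gamma$. ∎

### 4.2 The distribution-free bound

The next inequality compares $\mathcal K$ with (4) separately for each job size. This is why $G$ disappears from the final bound.

**Lemma 4.3.** *For $0\le a\le u\le1$,*

$$
\Gamma\Big(u,\int_a^u\frac{\mathrm dw}{1-\rho w^{d-1}}\Big)\le\frac{u^d-a^d}{1-\rho a^{d-1}} .
$$

*Proof.* Fix $a$, let $A=\rho a^{d-1}<1$, and put

$$
z(u)=u-\int_a^u\frac{\mathrm dw}{1-\rho w^{d-1}},\qquad
h(u)=u^d-\frac{u^d-a^d}{1-A}=\frac{a^d-Au^d}{1-A}.
$$

We must show that $(z(u)^+)^d\ge h(u)$. This is trivial where $h(u)\le0$, which covers the case $a=0$.

For $a>0$, the function $h$ is decreasing, so it is positive on an interval starting at $a$. On that interval let $y=h^{1/d}$. Then $y(a)=z(a)=a$ and

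$$
(1-A)y^d+Au^d=a^d. \tag{6}
$$

The concavity of $t\mapsto t^{(d-1)/d}$ gives $(1-A)y^{d-1}+Au^{d-1}\le a^{d-1}$. Equivalently,

$$
(1-A)y^{d-1}\le a^{d-1}(1-\rho u^{d-1}).
$$

Differentiating (6) and using this bound, we obtain

$$
y'(u)=-\frac{Au^{d-1}}{(1-A)y^{d-1}}\le-\frac{\rho u^{d-1}}{1-\rho u^{d-1}}=z'(u).
$$

Hence $y\le z$ on the interval, as required. ∎

**Theorem 4.4.** *Let $d\ge2$ and $\rho<1$, and let $G$ have finite mean. For the cavity queue under SRPT,*

$$
m(v)\le\frac{f(v)}{1-\rho\bar F(v)^{d-1}}\qquad(v>0). \tag{7}
$$

*Consequently,*

$$
T^{\mathrm{SRPT}}(G)\le T_d(\rho)\le1+\frac1{d-1}\log\frac1{1-\rho^d}.
$$

*Proof.* Let $m^*(v)$ be the right-hand side of (7). Substituting $w=\bar F(s)$ gives, for $0<x\le v$,

$$
\int_{v-x}^v m^*(s)\,\mathrm ds=\int_{\bar F(v)}^{\bar F(v-x)}\frac{\mathrm dw}{1-\rho w^{d-1}} .
$$

Lemma 4.3, with $a=\bar F(v)$ and $u=\bar F(v-x)$, therefore bounds the integrand in $(\mathcal Km^*)(v)$ by

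$$
\frac{\bar F(v-x)^d-\bar F(v)^d}{1-\rho\bar F(v)^{d-1}} .
$$

For the term $\lambda\bar G(v)$, note that $\bar F(v)\le\rho$ implies

$$
1\le\frac{1-\bar F(v)^d}{1-\rho\bar F(v)^{d-1}} .
$$

These two bounds and (4) show that $\mathcal Km^*\le m^*$.

By Lemma 4.2 and the monotonicity and Lipschitz property of $\Gamma$,

$$
(m-m^*)^+(v)\le(\mathcal Km-\mathcal Km^*)^+(v)\le\lambda d\int_0^v(m-m^*)^+(w)\,\mathrm dw .
$$

Since $m\le\lambda$, Gronwall's inequality gives $m\le m^*$, which is (7).

Integrating (7) and using Lemma 4.1, we find

$$
\mathbb E[Q]\le\int_0^\rho\frac{\mathrm dw}{1-\rho w^{d-1}}=\sum_{n=0}^\infty\frac{\rho^{dn+1}}{1+n(d-1)}=\rho\,T_d(\rho).
$$

The logarithmic bound follows on replacing $1+n(d-1)$ by $n(d-1)$ for $n\ge1$. ∎

*Remark.* Let SQ(d) denote the policy that joins the shortest of $d$ sampled queues. It is shown in [8, Section 7.1] that $T_d(\rho)$ is below the limiting mean response time of SQ(d) with exponential job sizes. The latter is also the cavity value of SQ(d) with processor sharing, for every job size distribution [3]. At the cavity level, LL(d) with SRPT therefore beats this insensitive benchmark for every $G$ and every load.

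## 5 Tightness of the bound

### 5.1 Other rules with $d$ choices

We first give a lower bound that holds however the dispatcher chooses among the sampled servers. Define

$$
\underline T_d(\rho)=\sum_{n=0}^\infty\frac{\rho^{dn}}{1+nd}.
$$

**Theorem 5.1.** *Let all jobs have size one. Consider a stationary system of $N$ non-idling servers in which each job is assigned on arrival to one of its $d$ sampled servers, by an arbitrary non-anticipating rule. Its mean response time is at least $\underline T_d(\rho)$. The same bound holds for the LL(d) cavity queue. In particular,*

$$
\frac{d-1}{d}\,T_d(\rho)\le\underline T_d(\rho)\le\sup_G T^{\mathrm{SRPT}}(G)\le T_d(\rho).
$$

*Proof.* Let $F_N$ be the stationary workload cdf averaged over the servers. Let $W$ be the workload that a job finds at its assigned server. Since $W$ is at least the minimum of the sampled workloads, Jensen's inequality gives $\mathbb P(W>s)\ge\bar F_N(s)^d$.

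Level crossing, as in (2) and (3), shows that $\bar F_N(0)=\rho$ and that the density of $F_N$ satisfies

$$
f_N(s)=\rho\,\mathbb P(W\le s<W+1)\le\rho\big(1-\bar F_N(s)^d\big).
$$

It follows that

$$
\mathbb E[W]\ge\int_0^\infty\frac{\bar F_N(s)^d f_N(s)}{\rho\,(1-\bar F_N(s)^d)}\,\mathrm ds
=\frac1\rho\int_0^\rho\frac{u^d}{1-u^d}\,\mathrm du=\underline T_d(\rho)-1 .
$$

A server with workload $V$ holds at least $\lceil V\rceil$ jobs, with equality under FCFS. Hence the mean response time is at least $1+\mathbb E[W]$.

The same computation applies to the cavity queue, with $F$ in place of $F_N$. The first inequality in the theorem holds term by term. ∎

### 5.2 High load

The gap in Theorem 5.1 disappears, to leading order, as $\rho\to1$. We use job sizes that take two values. For $0<p<\rho$ and $L>1$, let $G_{p,L}$ be the distribution for which jobs of size $1$ arrive at rate $p$ per server and jobs of size $L$ arrive at rate $(\rho-p)/L$ per server. We call these jobs *short* and *long*. Note that $\lambda<1$.

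**Theorem 5.2.** *For fixed $d\ge2$, as $\rho\to1$,*

$$
\sup_{p,L}T^{\mathrm{SRPT}}(G_{p,L})\ge\frac1{d-1}\Big(\log\frac1{1-\rho}-2\log\log\frac1{1-\rho}\Big)-O(1).
$$

*Hence $\sup_G T^{\mathrm{SRPT}}(G)\sim T_d(\rho)\sim\frac1{d-1}\log\frac1{1-\rho}$.*

*Proof.* Put $x_0=1/\log(1/\varepsilon)$, $p=x_0/\Phi(x_0)$ and $b=dp$. For $\rho$ close to one we have $1/d<p<\rho$. Let $\theta>0$ solve $b(1-e^{-\theta})=\theta$. Taylor expansion gives

$$
b=1+\tfrac{d-1}{2}x_0+O(x_0^2),\qquad\theta=(d-1)x_0+O(x_0^2). \tag{8}
$$

We first fix $\rho$ and let $L\to\infty$. The workload cdfs $F_L$ are Lipschitz on $[0,\infty)$ with constant one, by (2). Along a subsequence they converge locally uniformly to a nondecreasing function $F_*\le1$. Set $F_*=0$ on $[-1,0)$. Then (5) gives

$$
F_*(s)=\varepsilon+p\int_{s-1}^s\Phi(F_*(u))\,\mathrm du\qquad(s\ge0).
$$

Thus $x_*=F_*(\infty)$ satisfies $x_*=\varepsilon+p\Phi(x_*)$. Since $x/\Phi(x)$ is increasing, $x_*>x_0$.

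Next let $y=F_*+\varepsilon/(b-1)$ and $K=\varepsilon e^\theta/(b-1)$. From $\Phi(x)\le dx$ we get

$$
y(s)\le b\int_{s-1}^s y(u)\,\mathrm du\qquad(s\ge0).
$$

The function $Ke^{\theta s}$ satisfies this relation with equality and dominates $y$ on $[-1,0)$. Gronwall's inequality gives $F_*(s)\le Ke^{\theta s}$. Therefore

$$
\int_{[0,\infty)}s\,\mathrm dF_*(s)\ge\int_0^\infty\big(x_0-Ke^{\theta s}\big)^+\mathrm ds\ge\frac{x_0}{\theta}\Big(\log\frac{x_0}{K}-1\Big). \tag{9}
$$

It remains to convert work into a number of jobs. Fix $v>0$, and let $B$ be the event that $V\le v$ and a long job is present at time zero. Given $B$, with probability at least $e^{-dv}$ no job is offered during $(0,v]$, and then a long job departs in that interval. The expected number of such departures is at most $v/L$. Hence $\mathbb P(B)\le ve^{dv}/L$.

When no long job is present, $Q\ge V$. Thus

$$
\mathbb E[Q]\ge\int_{[0,v]}s\,\mathrm dF_L(s)-\frac{v^2e^{dv}}{L}.
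$$

Let $L\to\infty$ along the subsequence, and then let $v\to\infty$. This shows that $\sup_L\mathbb E[Q]$ is at least the right-hand side of (9). By (8), that quantity equals

$$
\frac{1+O(x_0)}{d-1}\Big(\log\frac1\varepsilon+2\log x_0+O(1)\Big).
$$

Since $T^{\mathrm{SRPT}}\ge\mathbb E[Q]$, the lower bound follows. Theorem 4.4 gives the matching upper bound. ∎

## 6 Preemptive LCFS servers

With random dispatching, LCFS has mean response time $1/(1-\rho)$ mean job sizes for every $G$ [10]. Under LL(d) this insensitivity is lost, but the worst case can be computed. Define

$$
U_d(\rho)=1+\int_0^\rho\frac{d\,u^{d-1}}{1-d\rho u^{d-1}+(d-1)u^d}\,\mathrm du .
$$

Let $G_n$ be the truncated Pareto distribution with $\bar G_n(s)=1/(1+s)$ for $0\le s<e^n-1$, and $\bar G_n(s)=0$ for $s\ge e^n-1$.

**Theorem 6.1.** *For all $d\ge2$ and $\rho<1$,*

$$
\sup_G T^{\mathrm{LCFS}}(G)=\lim_{n\to\infty}T^{\mathrm{LCFS}}(G_n)=U_d(\rho).
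$$

*For fixed $d$, $U_d(\rho)\sim\pi/\sqrt{2(d-1)(1-\rho)}$ as $\rho\to1$.*

*Proof.* We derive an equation for $q(s)=\mathbb E[Q;V\le s]$, bound its solution, and show that the bound is approached by $G_n$.

**1) The equation.** We use the classical observation that a job in service under LCFS has below it exactly the jobs that it found, untouched. Suppose a job of size $X$ finds $k-1$ jobs and workload $W$. Whenever it is in service, $Q=k$, and $V$ equals $W$ plus its remaining size. The time it spends in service with $V\le s$ is $\min(X,(s-W)^+)$. Hence, for $k\ge1$,

$$
\mathbb P(Q=k,V\le s)=\lambda\int_0^s\mathbb P_a(Q=k-1,V\le u)\,\bar G(s-u)\,\mathrm du . \tag{10}
$$

By (A), $\mathbb P_a(B)\le d\,\mathbb P(B)$ for every set of states $B$. Induction in (10) then gives $\mathbb P(Q=k,V\le s)\le(\lambda ds)^k/k!$, so $q$ is locally bounded.

At workload $s>0$, jobs are accepted at rate $\lambda\Phi'(F(s))$. Multiplying (10) by $k$ and summing gives

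$$
q(s)=\lambda\int_0^s(\mathcal Aq)(u)\,\bar G(s-u)\,\mathrm du, \tag{11}
$$

where $(\mathcal Aq)(s)=\mathbb E_a[Q+1;V\le s]$ is given by

$$
\begin{aligned}
(\mathcal Aq)(s)&=\Phi(F(s))+\int_0^s\Phi'(F(u))\,\mathrm dq(u)\\
&=\Phi(F(s))+\Phi'(F(s))\,q(s)+\int_0^s|\Phi''(F(u))|\,q(u)f(u)\,\mathrm du .
\end{aligned} \tag{12}
$$

The second line follows by integration by parts, since $q(0)=0$. We use it to define $\mathcal A$ on other functions. The weights that it places on $q$ are nonnegative and have total mass $\Phi'(\varepsilon)\le d$.

**2) The upper bound.** For $x\in[\varepsilon,1]$, put

$$
D(x)=\Phi(x)-(x-\varepsilon)\Phi'(x),\qquad
\mu(x)=1+\int_\varepsilon^x\frac{\Phi'(w)}{D(w)}\,\mathrm dw,\qquad
\psi(x)=(x-\varepsilon)\mu(x).
$$

Concavity gives $D\ge\Phi(\varepsilon)>0$, so $\mu$ is increasing. The substitution $u=1-w$ shows that $\mu(1)=U_d(\rho)$. We also have

$$
\Phi(x)+\int_\varepsilon^x\Phi'(w)\psi'(w)\,\mathrm dw=\Phi(x)\mu(x). \tag{13}
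$$

Indeed, both sides agree at $\varepsilon$, and their derivatives agree because $D\mu'=\Phi'$.

Let $q^*(s)=\psi(F(s))$. By (13), $\mathcal Aq^*=\Phi(F)\mu(F)$. The monotonicity of $\mu$ and (5) give

$$
\lambda\int_0^s(\mathcal Aq^*)(u)\,\bar G(s-u)\,\mathrm du\le\mu(F(s))\,(F(s)-\varepsilon)=q^*(s).
$$

Subtract this from (11). By (12), the function $\Delta(s)=\sup_{u\le s}(q-q^*)^+(u)$ satisfies $\Delta(s)\le\lambda d\int_0^s\Delta(u)\,\mathrm du$, and so it vanishes. Letting $s\to\infty$ yields $\mathbb E[Q]\le\psi(1)=\rho\,U_d(\rho)$.

**3) Sharpness.** The distribution $G_n$ has mean $n$, so $\lambda=\rho/n$. Write $s=e^{nt}-1$ with $t\in[0,1]$. Then

$$
H(s):=\lambda\int_0^s\bar G_n(u)\,\mathrm du=\rho t .
$$

For every nondecreasing function $h\ge0$,

$$
H(s/2)\,h(s/2)\le\lambda\int_0^s h(u)\,\bar G_n(s-u)\,\mathrm du\le H(s)\,h(s). \tag{14}
$$

Halving $s$ changes $t$ by less than $1/n$.

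Regard $F$, $q$ and $\mathcal Aq$ as functions of $t$. They are nondecreasing and, by step 2, bounded uniformly in $n$. By Helly's theorem, every subsequence has a further subsequence along which they converge pointwise, say to $x(t)$, $y(t)$ and $z(t)$. At common continuity points in $(0,1)$, equations (5), (11) and (14) give

$$
x(t)=\varepsilon+\rho t\,\Phi(x(t)),\qquad y(t)=\rho t\,z(t).
$$

The function $r(x)=(x-\varepsilon)/\Phi(x)$ has derivative $D/\Phi^2>0$ and maps $[\varepsilon,1]$ onto $[0,\rho]$. Hence $x(t)=r^{-1}(\rho t)$ on $[0,1)$, which is continuous and strictly increasing.

We may pass to the limit in the second line of (12). Its last term integrates the bounded monotone function $q$ against $-\mathrm d\Phi'(F)$, and the limit of this measure has no atoms. Using $x$ as the independent variable, we obtain for almost every $x\in(\varepsilon,1)$

$$
y(x)=r(x)\Big[\Phi(x)+\Phi'(x)y(x)+\int_\varepsilon^x|\Phi''(w)|\,y(w)\,\mathrm dw\Big].
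$$

Since $1-r\Phi'=D/\Phi\ge\Phi(\varepsilon)$, Gronwall's inequality shows that this equation has at most one bounded solution, up to null sets. By (13), $\psi$ is a solution. Letting $x\uparrow1$ proves that $\liminf_n\mathbb E[Q]\ge\psi(1)$.

**4) High load.** Put

$$
\kappa(x)=\frac{\Phi(x)}{\Phi'(x)}-x=\int_0^x\Big[\Big(\frac{1-w}{1-x}\Big)^{d-1}-1\Big]\mathrm dw .
$$

Then $U_d(\rho)=1+\int_\varepsilon^1(\varepsilon+\kappa(x))^{-1}\mathrm dx$. Moreover, $\kappa(x)\ge\frac{d-1}2x^2$, and $\kappa(x)\sim\frac{d-1}2x^2$ as $x\to0$. Substituting $x=\sqrt\varepsilon\,\xi$ and using dominated convergence gives

$$
\sqrt\varepsilon\,U_d(\rho)\longrightarrow\int_0^\infty\frac{\mathrm d\xi}{1+\frac{d-1}2\xi^2}=\frac{\pi}{\sqrt{2(d-1)}} .\qquad∎
$$

*Remark.* Even for exponential job sizes, LCFS and FCFS differ under LL(d). Take $\bar G(s)=e^{-s}$. Induction in (10) shows that, given $V=s>0$, the variable $Q-1$ is Poisson with mean $\rho d\int_0^s\bar F(u)^{d-1}\mathrm du$. Hence

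$$
T^{\mathrm{LCFS}}=1+d\int_0^\infty\bar F(s)^d\,\mathrm ds=1+d\,\big(T_d(\rho)-1\big).
$$

*Remark.* For $d=2$ the three bounds are elementary:

$$
\underline T_2=\frac{\operatorname{artanh}\rho}{\rho},\qquad
T_2=-\frac{\log(1-\rho^2)}{\rho^2},\qquad
U_2=1+\log(1-\rho^2)+\frac{2\rho\arcsin\rho}{\sqrt{1-\rho^2}} .
$$

| $\rho$ | 0.5 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|
| Lower bound on the worst case of any rule, $\underline T_2$ | 1.10 | 1.64 | 2.67 | 3.80 |
| Upper bound for LL(2) with SRPT, $T_2$ | 1.15 | 2.05 | 4.00 | 6.23 |
| Worst case of LL(2) with LCFS, $U_2$ | 1.32 | 3.96 | 17.14 | 62.98 |

## 7 Finite systems

We now relate the cavity queue to the system with $N$ servers. We begin with a comparison to the M/G/1 queue.

**Lemma 7.1.** *Let $Y$ be the stationary workload of an M/G/1 queue with arrival rate $\lambda$ and job size cdf $G$. For every $N$, both the stationary workload of a server and the workload found by a job are stochastically at most $Y$.*

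*Proof.* The chosen server has no more work than the first sampled server. So the workload found by a job is stochastically at most the stationary workload $V$.

By (3), $V$ is therefore stochastically at most $I\,(X_e+V)$, where $I$ is an independent Bernoulli variable with mean $\rho$. After $k$ iterations of this inequality, the term containing $V$ is nonzero with probability at most $\rho^k$. The limit is the Pollaczek–Khinchine geometric sum, which has the law of $Y$. ∎

### 7.1 Convergence for a fixed job size distribution

**Theorem 7.2.** *Fix $G$ with finite mean and a discipline as in Section 2. The stationary law of the jobs at a server converges in total variation to that of the cavity queue. In particular, $\liminf_N T_N(G)\ge T(G)$. If $\mathbb E[X^2]<\infty$, then*

$$
\lim_{N\to\infty}T_N^{\mathrm{SRPT}}(G)=T^{\mathrm{SRPT}}(G)\le T_d(\rho).
$$

*Proof.* Let $\hat F_t$ be the empirical workload cdf of the stationary system at time $t$. Theorem 3.1 for two servers gives $\hat F_t(s)\to F(s)$ in $L^2$ for each $s\ge0$. Since $F$ is continuous on $[0,\infty)$, it follows that

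$$
\delta_N:=\mathbb E\|\hat F_t-F\|_\infty\to0 .
$$

By stationarity, $\delta_N$ does not depend on $t$.

For a cdf $K$, let

$$
a(K,s)=\lambda\int_0^1\Phi'\big((1-w)K(s-)+wK(s)\big)\,\mathrm dw .
$$

At workload $s$, server 1 receives jobs at rate $a(\hat F_t,s)$, and the cavity queue receives them at rate $a(F,s)$. These rates differ by at most $\lambda d(d-1)\|\hat F_t-F\|_\infty$.

By Theorem 3.1, we can couple server 1 with a stationary cavity queue so that their workloads at time zero agree with probability $1-o(1)$. Generate their subsequent arrivals by thinning a common Poisson stream of jobs. The probability that the initial workloads agree but the accepted jobs differ during $[0,t]$ is at most $\lambda d(d-1)t\delta_N$.

If the initial workloads and the accepted jobs agree, the two queues hold the same jobs from their first idle time onwards. The probability that the cavity queue is never idle during $[0,t]$ tends to zero as $t\to\infty$. Letting $N\to\infty$ and then $t\to\infty$ proves convergence in total variation. Fatou's lemma gives the inequality for the means.

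The bound on the rates shows that the arrival laws $\mathbb P_a$ also converge in total variation. Under SRPT, the densities in Lemma 4.1 therefore satisfy $m_N(v)\to m(v)$. A mark in $(v-X,v]$ implies $V+X>v$, so Lemma 7.1 gives

$$
m_N(v)\le\lambda\,\mathbb P(Y+X>v),
$$

with $X$ and $Y$ independent. This bound is integrable when $\mathbb E[X^2]<\infty$, because $\mathbb E[Y]=\lambda\mathbb E[X^2]/(2\varepsilon)$. Dominated convergence completes the proof. ∎

### 7.2 The worst case for a fixed number of servers

A given server is sampled at rate $\lambda\beta_N$, where

$$
\beta_N=N\big(1-(1-1/N)^d\big).
$$

For $N\ge2$ we have $1<\beta_N<d$, and $\beta_N\to d$ as $N\to\infty$.

**Theorem 7.3.** *Fix $N\ge2$, $d\ge2$ and $\rho<1$.*

1. *If $\beta_N\rho<1$, then $T_N^{\mathrm{SRPT}}(G)\le1/(1-\beta_N\rho)$ for every $G$ with finite mean.*
2. *If $\beta_N\rho>1$ and $p\in(1/\beta_N,\rho)$, there is a constant $c>0$ such that $T_N(G_{p,L})\ge cL$ for all large $L$, under every discipline as in Section 2.*

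*Proof.* For the first part, $\mathbb P_a(B)\le\beta_N\mathbb P(B)$ for every set of states $B$. Lemma 4.1 thus gives

$$
m_N(v)\le\lambda\bar G(v)+\lambda\beta_N\int_{(0,v]}\int_{v-x}^v m_N(w)\,\mathrm dw\,\mathrm dG(x).
$$

The integral $M(s)=\int_0^s m_N(v)\,\mathrm dv$ is finite and satisfies $M(s)\le\rho+\beta_N\rho\,M(s)$. Letting $s\to\infty$ proves the claim.

For the second part, note that $\lambda\mathbb E[X^2]\le L$. By Lemma 7.1 and Markov's inequality, server 1 has workload at most $L/\varepsilon$ at time zero with probability at least $1/2$.

Write $\beta_Np=1+2\eta$, and fix an integer $k>1/\varepsilon+2N+2$. Consider the following events, which are independent of the state at time zero.

- For each server $j\ge2$, exactly $k$ long jobs arrive during $(0,L]$ with all their samples equal to $j$. No other long job arrives during $(0,2L]$.
- At most $2NL$ short jobs arrive during $(0,2L]$.
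- At least $(1+\eta)L$ short jobs arrive during $(L,2L]$ and sample server 1.

The first event has a positive probability that does not depend on $L$. The other two are independent of it, and their probabilities tend to one as $L\to\infty$.

Suppose that all three events occur and that server 1 starts with workload at most $L/\varepsilon$. Throughout $(L,2L]$, server 1 then has workload at most $L/\varepsilon+2NL$, while every other server has workload at least $(k-2)L$. By the choice of $k$, all jobs counted in the third event join server 1. It can finish at most $L$ of them by time $2L$.

So with probability bounded away from zero, server 1 holds at least $\eta L$ jobs at time $2L$. Stationarity proves the claim. ∎

*Remark.* For $\rho>1/d$, the large-scale limit and the supremum over $G$ do not commute. Taking suprema over distributions with a finite second moment,

$$
\sup_G\lim_{N\to\infty}T_N^{\mathrm{SRPT}}(G)\le T_d(\rho),\qquad\text{while}\qquad\sup_G T_N^{\mathrm{SRPT}}(G)=\infty\ \text{ for all large }N.
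$$

The second statement is a counterpart, for LL(d), of the poor performance seen in the simulations of [7], which also use two job sizes. The first shows that this effect disappears once the cluster is large enough for the given distribution.

## 8 Conclusions

The formula of [8] for exponential job sizes under FCFS bounds the limiting mean response time of LL(d) with SRPT for every job size distribution with finite mean. It has the correct leading term at high load. At every load, it is within a factor $d/(d-1)$ of the best guarantee available when each job must join one of $d$ sampled servers. Under preemptive LCFS the limiting worst case is $U_d(\rho)$, of order $(1-\rho)^{-1/2}$, and under FCFS it is infinite.

At a fixed load, we have only placed the SRPT worst case between $\underline T_d(\rho)$ and $T_d(\rho)$, and its exact value remains open. So does the boundary case $\beta_N\rho=1$ of Theorem 7.3. It would also be interesting to know whether processor sharing has a logarithmic distribution-free guarantee under LL(d). Lemma 4.1 does not apply to it, because the marks no longer move at a common speed.
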